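\documentclass[11pt]{article}
\usepackage[a4paper,width=150mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\mm}{\mathfrak{m}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\textbf{Initial Utilities of Power Forward Performance Processes in EVE Factor Models and a Widder Theorem in Exponential Time}}

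\vspace{0.8cm}
\textbf{Abstract}
\end{center}
We study the initial value problem for local forward performance processes of separable power form in incomplete factor models with eigenvalue equality (EVE) correlations. It amounts to a linear parabolic equation posed in the ``wrong'' time direction. We take the factor covariance matrix to be bounded and uniformly elliptic, and let the factor drift and the Sharpe ratio grow linearly. This includes Ornstein--Uhlenbeck factors, for which Widder's representation by eigenfunctions fails. We prove that every positive solution is nevertheless, up to an exponential factor, a Laplace transform in an exponentially accelerated time. From this we deduce that a forward performance process exists if and only if certain Hankel matrices built from the initial utility are positive semidefinite. It is then unique, is given by a formula, and depends continuously on the initial utility. No growth condition is placed on the utility. Uniqueness and continuity persist for growth of order $r\ell(r)$, with $\ell$ non-decreasing and $\ell(r^2)=O(\ell(r))$, if $\int^\infty \dd r/(r\ell(r))=\infty$, and uniqueness can fail whenever the integral converges. We also characterize the mixtures of positive eigenfunctions of an elliptic operator on an arbitrary domain by local inequalities.

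\section{Introduction}

This paper is concerned with the initial value problem for forward investment criteria in stochastic factor models. The returns and volatilities of several stocks depend on an observable diffusion process, whose risk can in general be hedged only in part. An investor states her utility at time zero, as a function of her wealth and of the factors. We ask whether this utility can be continued consistently to all later times, whether the continuation is unique, and how to compute it.

\medskip

In Merton's problem \cite{Mer} the utility is prescribed at a terminal date. Forward performance processes (FPPs), which originate in \cite{MZ07} and \cite{HH}, dispense with this date and prescribe the utility at the outset. When the FPP is a function of time, wealth and the factors, it solves the same Hamilton--Jacobi--Bellman (HJB) equation as Merton's value function, but the equation now has to be solved in the ``wrong'' time direction. Existence, uniqueness and continuous dependence on the data are then all in doubt. In \cite{SSZ} this ill-posedness is singled out as the main mathematical difficulty of the theory.

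\medskip

The principal tool against it has been Widder's theorem \cite{Wid63} on the positive solutions of the time-reversed heat equation. It underlies the description of time-monotone FPPs in \cite{MZ10}. Nadtochiy and Tehranchi \cite{NT} extended it to uniformly elliptic operators $\LL$ with bounded coefficients: every positive solution of $\partial_tu+\LL u=0$ on $(0,\infty)\times\rr^k$ is a mixture of the functions $e^{-\zeta t}\psi(y)$, where $\psi>0$ and $\LL\psi=\zeta\psi$. Related theorems are in \cite{KT}, \cite{Mur}, \cite{LZ}. Avanesyan, Shkolnikov and Sircar \cite{ASS} showed that, for power utilities, the HJB equation of a multi-factor incomplete market reduces to such a linear equation when the correlations have the \emph{eigenvalue equality} (EVE) structure. They then asked which initial data are mixtures of positive eigenfunctions. Under an integrability condition on the datum, they answered this in terms of a second Cauchy problem, posed in the ``right'' time direction, whose solution yields the mixture by Laplace inversion.

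\medskip

The boundedness of the coefficients in \cite{NT} and \cite{ASS} excludes linear mean reversion, and hence the most common factor dynamics. This is not a technical matter. Eigenfunctions are known to be insufficient for general diffusions \cite{KL}, \cite{BS}, and in the Kim--Omberg model \cite{KO} even the FPP issued from a plain power utility is not a mixture of the above kind (Section \ref{sec:example}). For mean-reverting factors, particular FPPs have been constructed from Riccati equations, as in \cite[Section 6.3]{ASS}, and from ergodic backward equations \cite{LiZ}. In these constructions the method dictates the form of the initial utility.

\medskip

Our first main result (Theorem \ref{thm:main}) solves the initial value problem for local FPPs of separable power form in EVE models with a bounded, uniformly elliptic factor covariance matrix and with drift and Sharpe ratio of linear growth. An initial datum $h$ generates such a process if and only if, at each point $y$, certain linear combinations of $h(y),\LL h(y),\LL^2h(y),\ldots$ are the moments of a measure on $[0,\infty)$. The process is then unique and is computed from these moments. The result rests on a replacement for Widder's theorem (Theorem \ref{thm:widder}): every positive solution is, up to an exponential factor, a Laplace transform in the variable $(e^{ct}-1)/c$.

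\medskip

Our second main result (Theorem \ref{thm:unique}) gives uniqueness and continuous dependence, with no a priori bound on the solutions, for coefficients of growth $r\ell(r)$. Here $\ell$ is subject to a mild regularity condition and to $\int^\infty \dd r/(r\ell(r))=\infty$. The integral test is sharp (Proposition \ref{prop:sharp}). It is the test that governs uniqueness in the ``right'' time direction \cite{Tac}, \cite{IM}. Lastly, Theorem \ref{thm:eigen} answers the question of \cite{ASS} by a local criterion, valid on every domain and without any growth or integrability condition on the datum.

\medskip

The closest results on the backward problem that we know of are those of Zhang \cite{Zha} and Dong and Zhang \cite{DZ}. They characterize the solvability of the backward heat equation on manifolds within classes of solutions of prescribed growth. Here positivity takes the place of the growth condition. Our proofs borrow several ideas. Lin and Zhang \cite{LZ} combined the Li--Yau inequality \cite{LY} with Bernstein's theorem; we apply a local inequality of this type repeatedly on an increasing sequence of balls, with a different constant on each. The derivation of that inequality from Harnack's inequality is taken from \cite{LYD}. We also use Hardy's cosine transform \cite{Har} and the convolution kernels of Hirschman and Widder \cite{HW}. Positivity criteria for mixtures of exponentials and for eigenfunction expansions of kernels are classical, see \cite{Wid34} and \cite{Ber}.

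\medskip

Section \ref{sec:results} sets up the model and states the results. Section \ref{sec:main} contains the new Widder theorem and the proof of Theorem \ref{thm:main}. Theorems \ref{thm:unique} and \ref{thm:eigen} are proved in Sections \ref{sec:unique} and \ref{sec:eigen}. In Section \ref{sec:discussion} we examine the growth assumption and work out an example.

\section{Main results}\label{sec:results}

\subsection{Model}

We use the market model of \cite{ASS}. The interest rate is zero, and the stock prices $S^i$ and the factor process $Y$, which lives in a domain $D\subseteq\rr^k$, satisfy
\begin{equation}\label{eq:model}
\frac{\dd S^i_t}{S^i_t}=\mu_i(Y_t)\,\dd t+\sum_j\sigma_{ji}(Y_t)\,\dd W^j_t,\qquad
\dd Y_t=\alpha(Y_t)\,\dd t+\kappa(Y_t)^\top\dd B_t.
\end{equation}
Here $W$ and $B$ are multidimensional standard Brownian motions with a constant correlation matrix $\rho=\mathrm{corr}(W,B)$. The filtration is generated by $(S,Y)$.

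\begin{assumption}\label{ass:model}
The function $\sigma$ is continuous and $\mu=\sigma^\top\lambda$, where the Sharpe ratio $\lambda(y)$ and the columns of $\rho$ lie in the range of $\sigma(y)$ for every $y$. The functions $\alpha$, $\kappa$, $\lambda$ are locally H\"older continuous, $\kappa^\top\kappa$ is positive definite, and the equation for $Y$ has a unique weak solution, which stays in $D$. The EVE condition $\rho^\top\rho=pI$ holds for some $p\in[0,1]$.
\end{assumption}

A portfolio is a progressively measurable process $\pi$ for which $\sigma(Y)\pi$ is locally square integrable in time almost surely. It generates the wealth process
\[
\dd X^\pi_t=X^\pi_t\,(\sigma(Y_t)\pi_t)^\top\big(\lambda(Y_t)\,\dd t+\dd W_t\big),\qquad X^\pi_0>0.
\]

\begin{definition}
A local FPP is a progressively measurable random field $U_t(x)$, $t\ge0$, $x>0$, increasing and strictly concave in $x$, such that $U_t(X^\pi_t)$ is a local supermartingale for every portfolio $\pi$ and a local martingale for some portfolio $\pi^*$.
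\end{definition}

\subsection{The initial value problem in EVE models}

Fix a risk aversion $\gamma\in(0,\infty)\setminus\{1\}$, and put $\Gamma=(1-\gamma)/\gamma$ and $q=1/(1+\Gamma p)>0$. We consider fields of \emph{separable power form},
\begin{equation}\label{eq:form}
U_t(x)=\gamma^\gamma\,\frac{x^{1-\gamma}}{1-\gamma}\,u(t,Y_t)^q,\qquad 0<u\in C^{1,2}([0,\infty)\times D),
\end{equation}
and call the function $h=u(0,\cdot)$ the \emph{initial datum}. Let
\begin{equation}\label{eq:L}
\LL=\frac12\sum_{i,j=1}^ka_{ij}(y)\,\partial_{y_iy_j}+\sum_{i=1}^kb_i(y)\,\partial_{y_i}+P(y),
\end{equation}
with $a=\kappa^\top\kappa$, $b=\alpha+\Gamma\kappa^\top\rho^\top\lambda$ and $P=\Gamma|\lambda|^2/(2q)$. The following reduction is due to \cite[Section 3]{ASS}.

\begin{proposition}\label{prop:reduction}
Under Assumption \ref{ass:model}, the field \eqref{eq:form} is a local FPP with initial datum $h$ if and only if
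\begin{equation}\label{eq:IVP}
\partial_tu+\LL u=0\ \text{ on }[0,\infty)\times D,\qquad u(0,\cdot)=h.
\end{equation}
The optimal portfolios are then given by
\begin{equation}\label{eq:portfolio}
\sigma(Y_t)\pi^*_t=\frac1\gamma\Big(\lambda(Y_t)+q\rho\kappa(Y_t)\frac{\nabla u(t,Y_t)}{u(t,Y_t)}\Big).
\end{equation}
\end{proposition}

Indeed, with $\pi^*$ defined by \eqref{eq:portfolio}, It\^o's formula and the EVE condition show that the drift of $U_t(X_t^\pi)$ is
\[
\gamma^\gamma(X^\pi_t)^{1-\gamma}u^q\Big(\frac{q}{1-\gamma}\,\frac{\partial_tu+\LL u}{u}-\frac\gamma2\,|\sigma\pi_t-\sigma\pi^*_t|^2\Big),
\]
and the law of $Y_t$ has full support in $D$ for $t>0$.

\medskip

From now on $\LL$ may be any operator of the form \eqref{eq:L} with locally H\"older continuous coefficients and positive definite $a$.

\begin{definition}
A function $h:D\to(0,\infty)$ is called extendable if \eqref{eq:IVP} has a positive solution $u\in C^{1,2}([0,\infty)\times D)$.
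\end{definition}

Thus the extendable functions are the initial data of the local FPPs of separable power form. Our first two theorems use the next assumption.

\begin{assumption}\label{ass:growth}
The domain is $D=\rr^k$. There are a constant $K\ge1$ and a non-decreasing function $\ell:[1,\infty)\to[1,\infty)$, with $\ell(r^2)\le K\ell(r)$ for $r\ge1$, such that
\[
K^{-1}I\le a(y)\le KI,\qquad |b(y)|+|P(y)|^{1/2}\le K(1+|y|)\,\ell(1+|y|),\qquad y\in\rr^k.
\]
\end{assumption}

The case $\ell\equiv1$ covers every model in which $\kappa^\top\kappa$ is bounded and uniformly elliptic and $\alpha$, $\lambda$ grow at most linearly. Other possible choices are $\ell(r)=(1+\log r)^\beta$, $\beta>0$.

\subsection{Characterizing the initial utilities}

For an open set $O\subseteq D$, let $C^\infty_\LL(O)$ consist of the functions $h$ for which $h,\LL h,\LL^2h,\ldots$ all belong to $C^2(O)$. A real sequence $(m_n)_{n\ge0}$ is a \emph{Stieltjes sequence} if the Hankel matrices
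\[
(m_{i+j})_{i,j=0}^n\quad\text{and}\quad(m_{i+j+1})_{i,j=0}^n,\qquad n\ge0,
\]
are positive semidefinite. By Stieltjes' theorem this holds exactly when the $m_n$ are the moments of a finite positive measure on $[0,\infty)$. By Carleman's criterion the measure is unique if
\begin{equation}\label{eq:carleman}
m_n\le M(Mn^2)^n,\quad n\ge1,\qquad\text{for some }M<\infty
\end{equation}
(see \cite[Chapters 3 and 4]{Sch} for both facts). For $h\in C^\infty_\LL(\rr^k)$ and $c>0$ we define
\begin{equation}\label{eq:moments}
m^c_n(y)=\big(Q_{n,y}(\LL)h\big)(y),\qquad\text{where}\quad Q_{n,y}(\zeta)=\prod_{i=1}^n\big(\zeta+c(|y|^2+i)\big).
\end{equation}
The coefficients of $Q_{n,y}$ are treated as constants, so that $m_n^c(y)$ is a linear combination of $h(y),\LL h(y),\ldots,\LL^nh(y)$. Finally, we introduce the exponential time
\[
T_c(t)=\frac{e^{ct}-1}{c}\quad(c>0),\qquad T_0(t)=t.
\]

\begin{theorem}\label{thm:main}
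Let Assumption \ref{ass:growth} hold with $\ell\equiv1$. There is a constant $c_*=c_*(k,K)>0$ such that, for every $h:\rr^k\to(0,\infty)$, the following are equivalent.
\begin{enumerate}[(a)]
\item The function $h$ is extendable.
\item $h\in C^\infty_\LL(\rr^k)$, and $(m^c_n(y))_{n\ge0}$ is a Stieltjes sequence for all $c\ge c_*$ and $y\in\rr^k$.
\item $h\in C^\infty_\LL(\rr^k)$, and there is a $c>0$ such that $(m^c_n(y))_{n\ge0}$ is a Stieltjes sequence for all $y\in\rr^k$.
\end{enumerate}
In this case \eqref{eq:IVP} has exactly one positive solution. For any $c$ as in (c), it is
\begin{equation}\label{eq:solution}
u(t,y)=e^{c(1+|y|^2)t}\int_{[0,\infty)}e^{-\xi T_c(t)}\,\nu_y(\dd\xi),
\end{equation}
where $\nu_y$ is the unique positive measure on $[0,\infty)$ with the moments $m_n^c(y)$. Equivalently,
\begin{equation}\label{eq:sup}
u(t,y)=e^{c(1+|y|^2)t}\,\sup\Big\{\sum_{n=0}^N\beta_n\,m^c_n(y):\ N\ge0,\ \ \sum_{n=0}^N\beta_n\xi^n\le e^{-\xi T_c(t)}\ \text{for all }\xi\ge0\Big\}.
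\end{equation}
\end{theorem}

\begin{remark}
The corresponding FPP and its optimal portfolios are read off from \eqref{eq:form} and \eqref{eq:portfolio}. Neither the test nor the formula requires solving a differential equation. The proof shows that the $n$-point Gaussian quadrature of $\nu_y$, which uses only $h(y),\ldots,\LL^{2n-1}h(y)$, gives lower bounds that converge to $u(t,y)$.
\end{remark}

\subsection{Uniqueness and continuous dependence}

Uniqueness holds beyond linear growth, and it comes with stability.

\begin{theorem}\label{thm:unique}
Let Assumption \ref{ass:growth} hold with
\begin{equation}\label{eq:test}
\int_1^\infty\frac{\dd r}{r\,\ell(r)}=\infty.
\end{equation}
\begin{enumerate}[(i)]
\item For every extendable $h$ the problem \eqref{eq:IVP} has exactly one positive solution $u$. Moreover, for each $y$, the function $u(\cdot,y)$ is determined by the numbers $\LL^nh(y)$, $n\ge0$.
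\item If extendable functions $h_m$ converge locally uniformly to a positive function $h$, then $h$ is extendable. The solutions $u_m$ converge to $u$ locally uniformly on $[0,\infty)\times\rr^k$, together with $\partial_tu_m$, $\nabla u_m$ and $\nabla^2u_m$.
\end{enumerate}
\end{theorem}

In particular, the feedback functions in \eqref{eq:portfolio} converge locally uniformly. So the forward problem is well-posed in Hadamard's sense on the set of data for which it is solvable. The condition \eqref{eq:test} cannot be weakened.

\begin{proposition}\label{prop:sharp}
Let $\ell$ be as in Assumption \ref{ass:growth}, and suppose that the integral in \eqref{eq:test} converges. Then there is a one-factor model, satisfying Assumptions \ref{ass:model} and \ref{ass:growth} with this $\ell$ and some $K$, in which two different local FPPs of separable power form have the same initial datum.
\end{proposition}

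\begin{remark}
It suffices that Assumption \ref{ass:growth} hold after a smooth change of variables from $D$ onto $\rr^k$, with $|y|$ computed in the new variables. This admits, for instance, exponential Ornstein--Uhlenbeck factors. We make no claim about square-root factors, or about correlations that are not EVE.
\end{remark}

\subsection{Recognizing mixtures of positive eigenfunctions}

Let $D$ be an arbitrary domain and fix $y_0\in D$. Following \cite{ASS}, a \emph{pairing} $(\Psi,\nu)$ consists of a finite positive Borel measure $\nu$ on $\rr$ and a measurable family of positive $C^2$ functions with $\LL\Psi(\zeta,\cdot)=\zeta\Psi(\zeta,\cdot)$ and $\Psi(\zeta,y_0)=1$ for $\nu$-almost every $\zeta$. It is further required that $\int\sup_F\Psi(\zeta,\cdot)\,\nu(\dd\zeta)<\infty$ for all compact $F\subset D$. The mixtures of eigenfunctions correspond to the value $c=0$ in our test.

\begin{theorem}\label{thm:eigen}
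Let $\LL$ have locally H\"older continuous coefficients and positive definite $a$ on a domain $D$. A function $h:D\to(0,\infty)$ equals $\int\Psi(\zeta,\cdot)\,\nu(\dd\zeta)$ for some pairing if and only if $h\in C^\infty_\LL(D)$ and there is a constant $A$ such that
\[
\big((\LL+A)^nh(y)\big)_{n\ge0}\ \text{ is a Stieltjes sequence for every }y\in D.
\]
In this case $\Psi(\zeta,y)\,\nu(\dd\zeta)$ is the only positive measure with support bounded from below that has the moments $\LL^nh(y)$. In particular, the pairing is unique up to $\nu$-null sets.
\end{theorem}

\section{Proof of Theorem \ref{thm:main} and a Widder theorem in exponential time}\label{sec:main}

Throughout, a \emph{solution} is a classical solution of $\partial_tu+\LL u=0$. We write $B_r(y)$ for an open ball, $B_r=B_r(0)$, and $C$ for constants that may change from line to line.

\subsection{Preliminaries on positive solutions}

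Since the equation runs backwards, interior estimates at a point $(t,y)$ involve only later times. They therefore hold up to $t=0$. Specifically, let $O$ be a ball with $\overline O\subset D$. The interior Schauder estimates \cite[Chapter 3]{Fri} bound the H\"older norms of $u$, $\partial_tu$, $\nabla u$, $\nabla^2u$ on compact subsets of $[0,T]\times O$ in terms of $\sup_{[0,T+1]\times O}|u|$. In scaled form they give
\[
|\partial_tu(t,y)|\le Cr^{-2}\sup_{[t,t+r^2]\times B_r(y)}|u|\qquad\text{whenever }B_r(y)\subset O.
\]
By applying them to difference quotients in time, we see that every $\partial_t^nu$ is again a solution and that $\partial_t^nu=(-\LL)^nu$. In particular, extendable functions belong to $C^\infty_\LL(D)$. If $r\le1$ and $\overline{B_r(y)}\subset D$, then $n$ applications of the scaled estimate with radius $r/n$ yield
\begin{equation}\label{eq:gevrey}
|\partial_t^nu(t,y)|\le(Cn^2)^n\sup_{[t,t+1]\times B_r(y)}|u|,\qquad n\ge1,
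\end{equation}
where $C$ depends only on $\LL$, $y$ and $r$.

\medskip

We also need an estimate whose constant does not depend on the H\"older norms of the coefficients. Suppose that
\begin{equation}\label{eq:scale}
K^{-1}I\le a\le KI,\qquad r|b|\le1,\qquad r^2|P|\le1\qquad\text{on }B_r(y).
\end{equation}
The Harnack inequality of Krylov and Safonov \cite{KS} provides a constant $C_H=C_H(k,K)\ge1$ such that
\begin{equation}\label{eq:harnack}
v(t+\tau,z)\le C_H\,v(t,z)
\end{equation}
whenever $\overline{B_{\sqrt\tau}(z)}\subset B_r(y)$ and $v$ is a non-negative solution on $[t,t+2\tau]\times\overline{B_{\sqrt\tau}(z)}$. The next lemma is a differential version of \eqref{eq:harnack}. Its proof is that of \cite[Lemma 5.2]{LYD}, written for our setting.

\begin{lemma}\label{lem:liyau}
There is a constant $C_1=C_1(k,K)$ such that, under \eqref{eq:scale}, every non-negative solution $u$ on $(0,\infty)\times B_r(y)$ satisfies $\partial_tu(t,y)\le C_1r^{-2}u(t,y)$ for all $t>0$.
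\end{lemma}

\begin{proof}
We may assume that $u>0$ on $(0,\infty)\times B_{3r/4}(y)$. Otherwise we add $\varepsilon e^{-t/r^2}\psi$ to $u$, where $\LL\psi=r^{-2}\psi$ in that ball and $\psi=1$ on its boundary, and let $\varepsilon\downarrow0$ at the end. Fix $t_0>0$. For $0\le R\le r/2$, let $m(R)$ be the maximum of $(\partial_tu/u)^+$ over the cylinder $Z_R=[t_0,t_0+R^2]\times\{z:|z-y|\le R\}$. Given $R<R'\le r/2$, put
\[
m=\max\Big(m(R'),\frac{2\log(2C_H)}{(R'-R)^2}\Big),\qquad\tau_0=\frac{\log(2C_H)}{m}.
\]
The solution $v=mu-\partial_tu$ is non-negative on $Z_{R'}$. Since $2\tau_0\le(R'-R)^2$, the inequality \eqref{eq:harnack} applies to both $u$ and $v$ for $(t,z)\in Z_R$ and $0<\tau\le\tau_0$. Hence
\[
\tfrac12u(t,z)\le u(t,z)-e^{-m\tau_0}u(t+\tau_0,z)=\int_0^{\tau_0}e^{-m\tau}v(t+\tau,z)\,\dd\tau\le\frac{C_H}{m}\,v(t,z).
\]
It follows that $m(R)\le\vartheta m$ with $\vartheta=1-1/(2C_H)$. Now take $R_i=\frac r2(1-\vartheta^{i/2})$. The numbers $x_i=\vartheta^im(R_i)$ satisfy $x_i\le\max(x_{i+1},C_1r^{-2})$ with $C_1=8\log(2C_H)(1-\sqrt\vartheta)^{-2}$, and they tend to zero. Thus $m(0)=x_0\le C_1r^{-2}$.
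\end{proof}

\subsection{The Widder theorem}

When the coefficients are unbounded, the constant $C_1r^{-2}$ in Lemma \ref{lem:liyau} deteriorates far from the origin. We use the lemma once on each of a sequence of thin spherical shells and keep track of the constants. Iterating $\ell(r^2)\le K\ell(r)$ shows that $\ell$ grows at most like a power of $\log r$, and that
\begin{equation}\label{eq:ell}
\ell(r)\le Cr^{1/4},\qquad\ell(Mr^M)\le C_M\,\ell(r),\qquad r,M\ge1.
\end{equation}

\begin{lemma}\label{lem:chain}
Under Assumption \ref{ass:growth} there are constants $c_0,\varepsilon>0$, depending only on $k$, $K$ and $\ell$, with the following property. Let $R_N=\varepsilon\sum_{j=1}^N(j\ell(j))^{-1/2}$, so that $R_N\uparrow\infty$. If $u$ is a non-negative solution on $(0,\infty)\times\rr^k$, the set $J\subset\{N+1,N+2,\ldots\}$ is finite, and $\theta_j\ge c_0\,j\ell(j)$ for $j\in J$, then
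\[
\prod_{j\in J}(\theta_j-\partial_t)\,u(t,y)\ge0\qquad\text{for }t>0,\ |y|\le R_N.
\]
\end{lemma}

\begin{proof}
Splitting the sum at $\sqrt j$ and using \eqref{eq:ell}, we find
\[
1+\sum_{i=1}^j(i\ell(i))^{-1/2}\le1+2j^{1/4}+2\sqrt{Kj/\ell(j)}\le C\sqrt{j/\ell(j)}.
\]
For $\varepsilon\le1$ we also have $\ell(1+R_j)\le\ell(2j)\le C\ell(j)$. Therefore $|b|+|P|^{1/2}\le C_2\sqrt{j\ell(j)}$ on $B_{R_j}$, with a constant $C_2\ge1$ that does not depend on $\varepsilon\le 1$. Choose $\varepsilon=1/C_2$ and $c_0=C_1C_2^2$. Then \eqref{eq:scale} holds with $r=R_j-R_{j-1}$ around every $y$ with $|y|\le R_{j-1}$, and $C_1r^{-2}=c_0\,j\ell(j)$. By Lemma \ref{lem:liyau}, the operator $\theta_j-\partial_t$ maps a solution that is non-negative for $|y|\le R_j$ to a solution that is non-negative for $|y|\le R_{j-1}$. It remains to apply the factors in decreasing order of $j$.
\end{proof}

\begin{theorem}\label{thm:widder}
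Let Assumption \ref{ass:growth} hold with $\ell\equiv1$. There is a constant $c_*=c_*(k,K)$ such that, for every $c\ge c_*$, every non-negative solution $u$ on $(0,\infty)\times\rr^k$ has the form \eqref{eq:solution} for some positive measures $\nu_y$ on $[0,\infty)$.
\end{theorem}

\begin{proof}
Let $c_*=c_0\max(2,\varepsilon^{-2})$. Given $y$, put $N=\lceil|y|^2/\varepsilon^2\rceil$. Then $|y|\le\varepsilon\sqrt N\le R_N$, and $c_0(N+i)\le c(|y|^2+i)$ for $i\ge1$. Define $F$ on $(0,\infty)$ by $F(T_c(t))=e^{-c(1+|y|^2)t}u(t,y)$. Since $T_c'(t)=e^{ct}$, induction on $n$ gives
\begin{equation}\label{eq:CM}
(-1)^nF^{(n)}(T_c(t))=e^{-c(n+1+|y|^2)t}\prod_{i=1}^n\big(c(|y|^2+i)-\partial_t\big)\,u(t,y).
\end{equation}
The right-hand side is non-negative by Lemma \ref{lem:chain}. So $F$ is completely monotone, and by Bernstein's theorem it is the Laplace transform of a positive measure on $[0,\infty)$.
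\end{proof}

\subsection{From moments to solutions}

The converse direction is local and needs no growth assumption. The main point is that the positivity of the Hankel matrices on an open set already forces Carleman's condition.

\begin{lemma}\label{lem:moments}
Let $O\subseteq D$ be open, $A\in\rr$, $c\ge0$ and $h\in C^\infty_\LL(O)$. Put $h_n=\prod_{i=0}^{n-1}(\LL+A+ci)\,h$, and suppose that $(h_n(y))_{n\ge0}$ is a Stieltjes sequence for every $y\in O$. Then this sequence has a unique representing measure $\tilde\nu_y$ on $[0,\infty)$, and
\[
u(t,y)=e^{At}\int e^{-\xi T_c(t)}\,\tilde\nu_y(\dd\xi)
\]
is a solution on $[0,\infty)\times O$ with $u(0,\cdot)=h$.
\end{lemma}

\begin{proof}
Fix a closed ball $F\subset O$ and an $r_0\in(0,1]$ such that the closed $r_0$-neighborhood $F'$ of $F$ lies in $O$.

\medskip\noindent\emph{Step 1: growth of the moments.} Let $B_r(z)\subset F'$ with $r\le1$. Write $\phi=h_{n+1}$, $M_*=\sup_{B_r(z)}h_n$ and $\LL_0=\LL-P$. All the $h_i$ are non-negative, and $h_{n+1}^2\le h_nh_{n+2}$ by the Cauchy--Schwarz inequality. Hence
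\[
\phi^2\le M_*\big(\LL_0\phi+C(n+1)\phi\big)\qquad\text{on }B_r(z).
\]
Let $\chi(y)=1-|y-z|^2/r^2$, and suppose that $\chi^2\phi$ has a positive maximum over $B_r(z)$. At a maximum point, $\nabla\phi=-2\phi\nabla\chi/\chi$ and $\LL_0(\chi^2\phi)\le0$, so that
\[
\chi^2\LL_0\phi\le\phi\,\big(4\nabla\chi^\top a\nabla\chi-\LL_0(\chi^2)\big)\le Cr^{-2}\phi.
\]
The last two displays give $\chi^2\phi\le C(r^{-2}+n)M_*$ at that point. In all cases, therefore,
\[
h_{n+1}(z)\le C(r^{-2}+n)\sup_{B_r(z)}h_n.
\]
Using this $n$ times with $r=r_0/n$, we obtain $h_n\le M(Mn^2)^n$ on $F$. Thus $\tilde\nu_y$ is unique by \eqref{eq:carleman}, and it is weakly continuous in $y$ by the method of moments. Summing the series of the hyperbolic cosine, we also find a $\delta>0$ with
\begin{equation}\label{eq:hardy}
\sup_{y\in F}\int\cosh(2\delta\sqrt\xi)\,\tilde\nu_y(\dd\xi)<\infty.
\end{equation}

\noindent\emph{Step 2: the equation.} Let $\mathcal G$ be the closure of $\{(\phi,\LL\phi):\phi\in C^2(F)\}$ in the complex Banach space $C(F)\times C(F)$. For a function $\varphi$ of $\xi$, set
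\[
\mathcal A\varphi=(\xi-A)\varphi-c\,\xi\varphi',\qquad
\mathcal I(\varphi)=\Big(y\mapsto\int\varphi\,\dd\tilde\nu_y,\ \ y\mapsto\int\mathcal A\varphi\,\dd\tilde\nu_y\Big).
\]
The identity $\LL h_n=h_{n+1}-(A+cn)h_n$ shows that $\mathcal I(\varphi)\in\mathcal G$ for all polynomials $\varphi$.

Let $\varphi_s(\xi)=\cos(s\sqrt\xi)$. By \eqref{eq:hardy}, the map $s\mapsto\mathcal I(\varphi_s)\in C(F)\times C(F)$ is analytic in the strip $|\mathrm{Im}\,s|<\delta$, with norm $O(1+|s|)$. Its Taylor coefficients at $0$ lie in the closed subspace $\mathcal G$. By the identity theorem in the quotient space, all its values lie in $\mathcal G$. Since
\[
e^{-\xi T}=\frac1{\sqrt{4\pi T}}\int_\rr e^{-s^2/(4T)}\varphi_s(\xi)\,\dd s,\qquad T>0,
\]
we get $\mathcal I(e^{-\xi T})\in\mathcal G$ for all $T\ge0$. Moreover, $1+cT_c(t)=T_c'(t)$ implies
\[
e^{At}\mathcal Ae^{-\xi T_c(t)}=-\partial_t\big(e^{At-\xi T_c(t)}\big).
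\]
Therefore $(u(t,\cdot),-\partial_tu(t,\cdot))\in\mathcal G$. By \eqref{eq:hardy} the map $t\mapsto u(t,\cdot)\in C(F)$ is smooth on $[0,\infty)$, so $(\partial_tu(t,\cdot),-\partial_t^2u(t,\cdot))\in\mathcal G$ as well.

By the interior Sobolev estimate \cite[Theorem 9.11]{GT}, a pair $(\phi,\psi)\in\mathcal G$ satisfies $\phi\in W^{2,k+1}_{\mathrm{loc}}$ and $\LL\phi=\psi$ in the interior of $F$, and the local $C^1$ norms of $\phi$ are controlled by the norm of the pair. Thus $\LL u=-\partial_tu$, and the right-hand side is a continuous function of $t$ with values in $C^1_{\mathrm{loc}}$. Schauder regularity \cite[Theorems 9.19 and 6.2]{GT} now shows that $u$ is a classical solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{(a) implies (b).} Let $u$ be a positive solution of \eqref{eq:IVP} and $c\ge c_*$. We have seen that $h\in C^\infty_\LL(\rr^k)$. Take $\nu_y$ from Theorem \ref{thm:widder} and let $t\downarrow0$ in \eqref{eq:CM}. Since $\partial_t^nu(0,\cdot)=(-\LL)^nh$, monotone convergence gives $\int\xi^n\,\nu_y(\dd\xi)=m^c_n(y)$.

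For any $c>0$, the estimate \eqref{eq:gevrey} gives $|m^c_n(y)|\le C\big(Cn^2+c(|y|^2+n)\big)^n$. Hence \eqref{eq:carleman} holds, and at most one positive measure on $[0,\infty)$ has these moments. With $c=c_*$, this proves that $h$ determines $u$.

\medskip

It is clear that (b) implies (c).

\medskip

\emph{(c) implies (a).} Choose measures $\nu_y$ on $[0,\infty)$ with the moments $m^c_n(y)$, and define $u$ by \eqref{eq:solution}. Then $u(0,\cdot)=h$ and $u>0$. Fix $R>0$, and let $h_n$ be as in Lemma \ref{lem:moments} with $A=c(1+R^2)$. For $y\in B_R$, let $\mathfrak g_y$ be the gamma distribution with shape $R^2-|y|^2$ and scale $c$. In the notation $[\zeta]_n=\prod_{i=0}^{n-1}(\zeta+ci)$, its moments are $[d]_n$ with $d=c(R^2-|y|^2)$. Vandermonde's identity
\[
[\zeta+d]_n=\sum_{i=0}^n\binom ni[\zeta]_i\,[d]_{n-i}
\]
shows that $\nu_y*\mathfrak g_y$ has the moments $h_n(y)$. So Lemma \ref{lem:moments} applies on $B_R$, with $\tilde\nu_y=\nu_y*\mathfrak g_y$. Since $\int e^{-\xi T_c(t)}\,\mathfrak g_y(\dd\xi)=e^{-dt}$, the solution that it provides is our function $u$. As $R$ is arbitrary, $u$ solves \eqref{eq:IVP}. This also proves \eqref{eq:solution} for every $c$ as in (c).

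\medskip

It remains to show \eqref{eq:sup}. Write $T=T_c(t)$. The supremum is at most $\int e^{-\xi T}\,\nu_y(\dd\xi)$. Let $\nu^{(n)}$ be the Gaussian quadrature of $\nu_y$, a positive measure on $[0,\infty)$ with at most $n$ atoms and the same moments as $\nu_y$ up to order $2n-1$. The polynomial of lowest degree that matches $e^{-\xi T}$ and its first derivative at these atoms has degree at most $2n-1$. It lies below $e^{-\xi T}$, because the even derivatives of this function are non-negative. Its integral against $\nu_y$ equals $\int e^{-\xi T}\,\nu^{(n)}(\dd\xi)$, which tends to $\int e^{-\xi T}\,\nu_y(\dd\xi)$ by the method of moments.
\end{proof}

\section{Proof of Theorem \ref{thm:unique}}\label{sec:unique}

For unbounded $\ell$, the inequalities of Lemma \ref{lem:chain} no longer express complete monotonicity in an exponential time, and Carleman's criterion is not available. We replace it by the following result. Its proof realizes $f$ as the value at the origin of a solution to the one-dimensional heat equation, posed in the ``right'' time direction.

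\begin{proposition}\label{prop:determinacy}
Let $\ell$ be as in Assumption \ref{ass:growth} and satisfy \eqref{eq:test}, and let $\theta_j=c\,j\ell(j)$ with $c\ge1$. Denote by $\mathcal K$ the set of $f\in C^\infty([0,\infty))$ such that $\prod_{j\in J}(\theta_j-\partial_t)f\ge0$ for all finite sets $J\subset\{1,2,\ldots\}$ and, for some $M$,
\begin{equation}\label{eq:K}
|f^{(n)}(t)|\le M(Mn^2)^ne^{-t},\qquad t\ge0,\ n\ge0
\end{equation}
(with $0^0=1$). Then two elements of $\mathcal K$ with the same Taylor series at $0$ coincide. Moreover, if $f\in\mathcal K$ and $f(0)>0$, then $f>0$ on $[0,\infty)$.
\end{proposition}

\begin{proof}
Fix $f\in\mathcal K$, and let $\mathbf e_1,\mathbf e_2,\ldots$ be independent standard exponential random variables. If $\phi$ and $\phi'$ are bounded and $\tau>0$, integration by parts gives
\begin{equation}\label{eq:resolvent}
\phi(t)=\E\big[(\phi-\tau\phi')(t+\tau\mathbf e_1)\big].
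\end{equation}

\noindent\emph{Step 1: the factors with odd index.} We have
\[
\cosh(\delta\sqrt z)=\prod_{i\ge1}(1+z/\eta_i),\qquad\eta_i=\pi^2(i-\tfrac12)^2/\delta^2.
\]
By \eqref{eq:ell} we can choose $\delta>0$ so small that $\eta_i\ge\theta_{2i-1}$ for all $i$ and $\delta^2Me^2<4$. By \eqref{eq:K}, the series
\[
g=\sum_{n\ge0}\frac{\delta^{2n}}{(2n)!}(-\partial_t)^nf
\]
converges uniformly with all its derivatives, and each of them is $O(e^{-t})$. The Taylor coefficients of the partial products increase to those of $\cosh(\delta\sqrt z)$. Hence $\prod_{i\le m}(1-\partial_t/\eta_i)f\to g$ uniformly with all derivatives.

This has two consequences. First, by writing $\eta_i-\partial_t=(\theta_{2i-1}-\partial_t)+(\eta_i-\theta_{2i-1})$ and expanding the product, we get
\[
g_n:=\prod_{j=1}^n(1-\tau_j\partial_t)\,g\ge0,\quad n\ge0,\qquad\text{where }\tau_j=1/\theta_{2j}.
\]
Second, \eqref{eq:resolvent} yields
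\begin{equation}\label{eq:fg}
f(t)=\E[g(t+Z)],\qquad Z=\sum_{i\ge1}\frac{\mathbf e_i}{\eta_i},\qquad\E[e^{-zZ}]=\frac1{\cosh(\delta\sqrt z)}.
\end{equation}

\noindent\emph{Step 2: a convolution representation of $g$.} Note that $\sum\tau_j^2<\infty$, while $\sum\tau_j=\infty$ by \eqref{eq:test}. Let $\Lambda_n$ be the density of $\Sigma_n=\sum_{j\le n}\tau_j(\mathbf e_j-1)$, and $\Lambda$ that of the limit $\Sigma$. These are kernels of the type studied in \cite{HW}. We have
\begin{equation}\label{eq:hat}
\widehat\Lambda(z):=\E[e^{-z\Sigma}]=\prod_{j\ge1}\frac{e^{\tau_jz}}{1+\tau_jz},\qquad\mathrm{Re}\,z\ge0.
\end{equation}
By Fourier inversion, $\Lambda$ is smooth, vanishes at infinity, and is the uniform limit of the $\Lambda_n$. All these densities are log-concave. Since $\sum\tau_j=\infty$, the support of $\Sigma$ is unbounded in both directions, so $\Lambda>0$ on $\rr$. Since $\widehat\Lambda$ is finite on $[0,\infty)$, we have $\Lambda'(x)/\Lambda(x)\to\infty$ as $x\to-\infty$. Let $x_0$ be a maximum point of $\Lambda$, and put $\Lambda^*(x)=\Lambda(\min(x,x_0))$. We claim that there is a positive measure $\mm$ on $\rr$ with
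\begin{equation}\label{eq:convolution}
g(t)=\int\Lambda(x-t)\,\mm(\dd x),\quad t>0,\qquad\int\Lambda^*\,\dd\mm<\infty.
\end{equation}

Let $d_n=\sum_{j\le n}\tau_j$ and $\mm_n(\dd x)=g_n(x+d_n)\mathbf 1_{\{x>-d_n\}}\,\dd x$. By \eqref{eq:resolvent}, $g(t)=\int\Lambda_n(x-t)\,\mm_n(\dd x)$ for $t\ge0$. In particular,
\[
\int\Lambda_n\,\dd\mm_n=g(0),\qquad\int\pp(\Sigma_n<x)\,\mm_n(\dd x)=\int_0^\infty g(t)\,\dd t<\infty.
\]
Thus $\limsup_n\mm_n([-R,\infty))<\infty$ for every $R$. A subsequence of $(\mm_n)$ converges vaguely to a measure $\mm$, and $\int\Lambda^*\,\dd\mm<\infty$.

Fix $t>0$. The contribution of $[R,\infty)$ to $\int\Lambda_n(x-t)\,\mm_n(\dd x)$ vanishes as $n\to\infty$ and then $R\to\infty$, because the masses stay bounded and $\Lambda$ vanishes at infinity. On the other side, log-concavity gives, for large $n$,
\[
\int_{(-\infty,-R]}\Lambda_n(x-t)\,\mm_n(\dd x)\le\frac{\Lambda_n(-R-t)}{\Lambda_n(-R)}\,g(0).
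\]
This vanishes in the same iterated limit, since $\Lambda'/\Lambda\to\infty$ at $-\infty$. The claim \eqref{eq:convolution} follows.

\medskip\noindent\emph{Step 3: a multiplier estimate.} Set
\[
\Phi(s,z)=\frac{\cos(s\sqrt z)}{\cosh(\delta\sqrt z)},\qquad H(s)=\exp\big(C_3(1+|s|^2)\,\ell(1+|s|)\big).
\]
We claim that, if $C_3$ is large enough, then for $|\mathrm{Im}\,s|\le\delta/2$ and $z=\varsigma+\ii\omega$ with $\varsigma\ge0$,
\begin{equation}\label{eq:multiplier}
|\Phi(s,z)\,\widehat\Lambda(z)|\le H(s)\,\widehat\Lambda(\varsigma)\,e^{-\delta|z|^{1/2}/8}.
\end{equation}
This is clear for $z$ in a bounded set, so let $|z|$ be large and put $v=|\omega|\,|z|^{-1/2}$. We have $\mathrm{Re}\sqrt z\ge(|z|/2)^{1/2}$ and $|\mathrm{Im}\sqrt z|\le v$, whence
\[
|\Phi(s,z)|\le C\exp\big(|s|v-\delta|z|^{1/2}/4\big).
\]
At least $|z|/(C\ell(|z|))$ indices $j$ satisfy $\theta_{2j}\le|z|$. For each of them, $1+\omega^2/(\theta_{2j}+\varsigma)^2\ge\exp(\omega^2/(8|z|^2))$. By \eqref{eq:hat},
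\[
\frac{|\widehat\Lambda(z)|}{\widehat\Lambda(\varsigma)}=\prod_{j\ge1}\Big(1+\frac{\omega^2}{(\theta_{2j}+\varsigma)^2}\Big)^{-1/2}\le\exp\Big(-\frac{v^2}{C\ell(|z|)}\Big).
\]
Multiplying the two bounds and maximizing over $v$, we arrive at
\[
|\Phi(s,z)\widehat\Lambda(z)|\le C\,\widehat\Lambda(\varsigma)\exp\big(C|s|^2\ell(|z|)-\delta|z|^{1/2}/4\big).
\]
If $|z|\ge C'(1+|s|)^8$ with $C'$ large, the first inequality in \eqref{eq:ell} gives $C|s|^2\ell(|z|)\le\delta|z|^{1/2}/8$. Otherwise the second gives $\ell(|z|)\le C\ell(1+|s|)$. This proves \eqref{eq:multiplier}.

\medskip\noindent\emph{Step 4: the heat equation.} Define
\[
G(s,x)=\frac1{2\pi}\int_\rr\Phi(s,\varsigma+\ii\omega)\,\widehat\Lambda(\varsigma+\ii\omega)\,e^{(\varsigma+\ii\omega)x}\,\dd\omega.
\]
By \eqref{eq:multiplier} and Cauchy's theorem, the integral does not depend on $\varsigma\ge0$. It is analytic in the strip $|\mathrm{Im}\,s|<\delta/2$, even in $s$ and smooth in $x$. It satisfies $\partial_s^2G=-\partial_xG$ and
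\[
|\partial_x^nG(s,x)|\le C_n\,H(s)\,\widehat\Lambda(\varsigma)\,e^{\varsigma x}\qquad\text{for all }\varsigma\ge0.
\]
For $x\ge x_0$ we take $\varsigma=0$. For $x<x_0$ we take $\varsigma=\Lambda'(x)/\Lambda(x)$. By log-concavity, the probability density $x'\mapsto e^{-\varsigma x'}\Lambda(x')/\widehat\Lambda(\varsigma)$ is then maximal at $x$. Its variance is $\sum_j(\theta_{2j}+\varsigma)^{-2}\le\sum_j\tau_j^2$. By Chebyshev's inequality its maximum is bounded below uniformly in $\varsigma$, that is, $\widehat\Lambda(\varsigma)e^{\varsigma x}\le C\Lambda(x)$. In both cases,
\begin{equation}\label{eq:domination}
|\partial_x^nG(s,x)|\le C_n\,H(s)\,\Lambda^*(x).
\end{equation}

Now let
\[
w(t,s)=\int G(s,x-t)\,\mm(\dd x),\qquad t\ge0,\ |\mathrm{Im}\,s|<\delta/2.
\]
Since $\Lambda^*(x-t)\le\Lambda^*(x)$, the bounds \eqref{eq:convolution} and \eqref{eq:domination} justify differentiation under the integral up to $t=0$. So $w$ is smooth, is analytic and even in $s$, and satisfies
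\begin{equation}\label{eq:heat}
\partial_tw=\partial_s^2w,\qquad|w(t,s)|\le CH(s).
\end{equation}
By \eqref{eq:fg}, $G(0,x)=\E[\Lambda(x-Z)]$, and therefore $w(t,0)=\E[g(t+Z)]=f(t)$. If $f(0)>0$, then $\mm\ne0$, and $f>0$ follows from $G(0,\cdot)>0$. Furthermore, $\partial_s^{2n}w(0,0)=f^{(n)}(0)$, and the odd derivatives in $s$ vanish at $s=0$. By analyticity, the Taylor series of $f$ at $0$ determines $w(0,s)$ for all real $s$.

\medskip

Suppose that $f_1,f_2\in\mathcal K$ have the same Taylor series at $0$. Then $w_1-w_2$ solves the heat equation on $[0,\infty)\times\rr$ with zero initial data. T\"acklind's theorem \cite{Tac} states that such a solution vanishes if it is bounded by $C\exp(|s|\beta(|s|))$ for a positive non-decreasing $\beta$ with $\int^\infty\dd r/\beta(r)=\infty$. By \eqref{eq:heat} and \eqref{eq:test} we may take $\beta(r)=C(1+r)\ell(1+r)$. Hence $w_1=w_2$ and $f_1=f_2$.
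\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unique}]
\emph{(i).} Let $u$ be a non-negative solution of \eqref{eq:IVP}. Fix $y$, choose $N$ with $|y|+1\le R_N$, and put $A=c_0(N+1)\ell(N+1)$. Lemma \ref{lem:chain} with $J=\{N+1\}$ gives
\begin{equation}\label{eq:apriori}
u(t,z)\le e^{At}h(z),\qquad t\ge0,\ z\in B_1(y).
\end{equation}
Consider $f(t)=e^{-(A+1)t}u(t,y)$. It satisfies \eqref{eq:K} by \eqref{eq:gevrey} and \eqref{eq:apriori}. By \eqref{eq:ell} there is a $c\ge1$, independent of $u$, such that $\theta_j:=c\,j\ell(j)\ge c_0(N+j)\ell(N+j)$ for all $j\ge1$. Then Lemma \ref{lem:chain} shows that
\[
\prod_{j\in J}(\theta_j-\partial_t)f(t)=e^{-(A+1)t}\prod_{j\in J}(\theta_j+A+1-\partial_t)\,u(t,y)\ge0.
\]
Thus $f\in\mathcal K$. Its Taylor series at $0$ is determined by the numbers $\LL^nh(y)$, so Proposition \ref{prop:determinacy} proves (i). It also shows that a non-negative solution with a positive initial datum is positive.

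\medskip\noindent\emph{(ii).} By \eqref{eq:apriori}, the $u_m$ are locally bounded on $[0,\infty)\times\rr^k$, uniformly in $m$. By the Schauder estimates, which hold up to $t=0$, every subsequence has a further subsequence that converges in the asserted sense. Each limit is a non-negative solution with initial datum $h$. It is therefore positive, and it is unique by (i). Hence the whole sequence converges.
\end{proof}

\section{Proof of Theorem \ref{thm:eigen}}\label{sec:eigen}

Suppose first that $h=\int\Psi(\zeta,\cdot)\,\nu(\dd\zeta)$. Apply Lemma \ref{lem:liyau} on a small ball around $y_0$ to the solutions $e^{-\zeta t}\Psi(\zeta,y)$. This shows that $\nu$ is carried by a half-line $[-A,\infty)$. The interior estimates for these solutions and the integrability of $\Psi$ allow us to apply $\LL$ under the integral any number of times. Hence $h\in C^\infty_\LL(D)$ and
\[
(\LL+A)^nh(y)=\int(\zeta+A)^n\,\Psi(\zeta,y)\,\nu(\dd\zeta),
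\]
which is a Stieltjes sequence. The same is true for every larger $A$, so the uniqueness assertion follows from Lemma \ref{lem:moments}.

\medskip

Conversely, assume the Stieltjes condition. Apply Lemma \ref{lem:moments} with $c=0$ and $O=D$, and let $\nu_y$ be the image of $\tilde\nu_y$ under $\xi\mapsto\zeta=\xi-A$. For $\varphi(\zeta)=e^{-t\zeta}$, $t\ge0$, the lemma gives
\begin{equation}\label{eq:spectral}
\LL\int\varphi\,\dd\nu_y=\int\zeta\varphi\,\dd\nu_y.
\end{equation}
Let $\varphi$ be continuous with compact support in $[-A,\infty)$. Approximating $e^\zeta\varphi$ uniformly by polynomials in $e^{-\zeta}$, we approximate both $\varphi$ and $\zeta\varphi$ uniformly. By \cite[Theorem 9.11]{GT}, the function $y\mapsto\int\varphi\,\dd\nu_y$ lies in $W^{2,k+1}_{\mathrm{loc}}(D)$ and satisfies \eqref{eq:spectral} almost everywhere. By bounded pointwise approximation and the same estimate, this extends to the indicator of any bounded interval $I$.

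Thus $\phi_I(y)=\nu_y(I)$ is a continuous non-negative solution of $\LL\phi_I=\zeta_I(y)\phi_I$, where $\zeta_I$ is measurable with values in $\overline I$. By the elliptic Harnack inequality \cite[Corollary 9.25]{GT},
\[
C^{-1}\phi_I(y_0)\le\phi_I(y)\le C\phi_I(y_0),
\]
uniformly for $y$ in a compact set and $I$ in a bounded set. In particular, each $\nu_y$ is absolutely continuous with respect to $\nu:=\nu_{y_0}$.

Let $I_m(\zeta)$ be the dyadic interval of length $2^{-m}$ that contains $\zeta$, and put $\Psi_m(\zeta,y)=\nu_y(I_m(\zeta))/\nu(I_m(\zeta))$. For each $y$, the martingale convergence theorem gives $\Psi_m(\cdot,y)\to\dd\nu_y/\dd\nu$ almost everywhere. So, for $\nu$-almost every $\zeta$, the functions $\Psi_m(\zeta,\cdot)$ converge at all rational points, and they are locally bounded in $W^{2,k+1}$. They therefore converge locally uniformly to a positive solution $\Psi(\zeta,\cdot)$ of $\LL\Psi=\zeta\Psi$ with $\Psi(\zeta,y_0)=1$, which is classical by Schauder regularity. We obtain $\nu_y(\dd\zeta)=\Psi(\zeta,y)\,\nu(\dd\zeta)$ for every $y$, and hence $h=\int\Psi(\zeta,\cdot)\,\nu(\dd\zeta)$.

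Finally, $(\LL+A)\Psi(\zeta,\cdot)\ge0$. If $\overline{B_{2r}(y)}\subset D$, the local maximum principle \cite[Theorem 9.20]{GT} gives $\sup_{B_r(y)}\Psi(\zeta,\cdot)\le C\int_{B_{2r}(y)}\Psi(\zeta,z)\,\dd z$, with $C$ independent of $\zeta$. The $\nu$-integral of the right-hand side is $C\int_{B_{2r}(y)}h<\infty$. So $(\Psi,\nu)$ is a pairing. \qed

\section{Discussion of the growth assumption}\label{sec:discussion}

We first show that uniqueness can fail as soon as \eqref{eq:test} does. We then show that the exponential time is already needed in a standard model of linear growth.

\subsection{Proof of Proposition \ref{prop:sharp}}

The construction follows the pattern of Tychonoff's example \cite{Tyc}. The additional requirement is that the null solution be dominated by a positive one.

Let $V$ be a smooth even function on $\rr$ that lies between two positive multiples of $((1+|y|)\ell(1+|y|))^2$. Take one stock and one factor, with $\sigma=\kappa=1$, $\alpha=\rho=0$, $\lambda=2\sqrt V$ and $\gamma=2$. Then $\LL=\frac12\partial_y^2-V$, and Assumptions \ref{ass:model} and \ref{ass:growth} hold. For $z\in\mathbb C$, let $\psi_z$ be the even solution of $\LL\psi_z=z\psi_z$ with $\psi_z(0)=1$. Note that $\psi_0\ge1$.

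For $y>0$, let $E_1(y)<E_2(y)<\cdots$ be the eigenvalues of $-\LL$ on $(0,y)$, with a Neumann condition at $0$ and a Dirichlet condition at $y$. By Sturm--Liouville theory, $z\mapsto\psi_z(y)$ is entire of order $1/2$, and its zeros are the simple zeros $-E_j(y)$. Hadamard's factorization theorem gives
\begin{equation}\label{eq:hadamard}
\psi_z(y)=\psi_0(y)\prod_{j\ge1}\Big(1+\frac z{E_j(y)}\Big).
\end{equation}
We have $E_1(y)\ge\inf V>0$. For $j\ge2$ and $R>0$, we apply the max-min principle to the test functions whose extensions by zero are orthogonal in $L^2(0,R)$ to $\cos(i\pi\,\cdot/R)$, $0\le i\le j-2$. This yields
\[
E_j(y)\ge\min\Big(\frac{\pi^2(j-1)^2}{2R^2},\ \inf_{[R,\infty)}V\Big).
\]
Choosing $R=\sqrt{j/\ell(j)}$ and using \eqref{eq:ell}, we find $1/E_j(y)\le\tau_j:=C/(j\ell(j))$ for all $j$ and $y$. By hypothesis, $\sum\tau_j<\infty$.

Let $\varphi$ be the convolution of a smooth compactly supported probability density $\varphi_0$ with the uniform distributions on $[-2\tau_j,2\tau_j]$, $j\ge1$. Its support is compact, and after a translation of $\varphi_0$ it lies in $(1,\infty)$. Write $\widehat\varphi(\omega)=\int e^{\ii\omega t}\varphi(t)\,\dd t$. The elementary inequality $|\sin x|/|x|\le(1+x^2/3)^{-1/2}$ and \eqref{eq:hadamard} give
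\[
|\widehat\varphi(\omega)\,\psi_{\ii\omega}(y)|\le|\widehat\varphi_0(\omega)|\,\psi_0(y)\prod_{j\ge1}\Big(\frac{1+\tau_j^2\omega^2}{1+4\tau_j^2\omega^2/3}\Big)^{1/2}\le|\widehat\varphi_0(\omega)|\,\psi_0(y).
\]
Since $\widehat\varphi_0$ decays rapidly,
\[
v(t,y)=\frac1{2\pi}\int_\rr\widehat\varphi(\omega)\,e^{-\ii\omega t}\,\psi_{\ii\omega}(y)\,\dd\omega
\]
is a real solution on $\rr\times\rr$, with $|v|\le C_4\psi_0$ for some $C_4$ and $v(t,0)=\varphi(t)$. For $y\ne0$, dominated convergence shows that
\[
v(t,y)=\psi_0(y)\lim_{n\to\infty}\prod_{j=1}^n\Big(1-\frac{\partial_t}{E_j(|y|)}\Big)\varphi(t),
\]
so $v$ vanishes for $t\le1$. Hence $\psi_0$ and $\psi_0+v/(2C_4)$ are different positive solutions of \eqref{eq:IVP} with $h=\psi_0$. By Proposition \ref{prop:reduction} they define different local FPPs. \qed

\begin{remark}
Some condition near the boundary of $D$ is needed for any theorem of Widder type. For $\LL=\frac12\partial_y^2$ on $D=(-1,1)$, the function $(t-y^2)^2+1-\frac23y^4$ is a positive solution. At $y=0$ it equals $1+t^2$, which is not log-convex and so is not a Laplace transform. Thus Theorem 3.4 in the first arXiv version of \cite{ASS} does not hold on every domain. We have not used that theorem.
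\end{remark}

\subsection{Example: an Ornstein--Uhlenbeck Sharpe ratio}\label{sec:example}

Consider the model of \cite{KO} with one stock, $\lambda(y)=y$ and $\dd Y_t=-\alpha_0Y_t\,\dd t+\dd B_t$. Let the investor have $\gamma>1$ and the plain power utility, so that $h\equiv1$. Then
\[
\LL=\tfrac12\partial_y^2-\beta y\,\partial_y-\tfrac12\epsilon y^2,\qquad\beta=\alpha_0-\Gamma\rho,\qquad\epsilon=-\Gamma/q>0.
\]
We have $\LL h(0)=0$ and $\LL^2h(0)=-\epsilon/2<0$. No positive measure has a negative second moment, so by Theorem \ref{thm:eigen} the function $h$ is not a mixture of positive eigenfunctions.

Nevertheless, $h$ is extendable. The ansatz $u=\exp(\frac12\phi(t)y^2+\Theta(t))$ leads to $\phi'=\epsilon+2\beta\phi-\phi^2$ and $\Theta'=-\phi/2$, with $\phi(0)=\Theta(0)=0$. Putting $d=\sqrt{\beta^2+\epsilon}$ and $T=T_{2d}(t)$, we obtain
\[
u(t,y)=\frac{e^{(d-\beta)t/2}}{\sqrt{1+(d-\beta)T}}\,\exp\Big(\frac{\epsilon\,T\,y^2}{2\,(1+(d-\beta)T)}\Big).
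\]
At $y=0$ this is an exponential factor times the Laplace transform of a gamma distribution, evaluated at an exponential time. By Theorem \ref{thm:main}, it gives the only local FPP of separable power form with the initial datum $h\equiv1$.

\end{document}
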